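\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Asm}[Thm]{Assumption}
\newtheorem{Rmk}[Thm]{Remark}

\def\cC{{\mathcal C}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}
\def\fd{\mathfrak{d}}
\def\fG{\mathfrak{G}}
\def\fR{\mathfrak{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bS{\mathbb{S}}
\def\sK{\mathsf{K}}
\def\sN{\mathsf{N}}
\def\sR{\mathsf{R}}
\def\eps{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Gap}{\mathrm{Gap}}
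\newcommand{\Train}{\mathrm{Train}}
\newcommand{\Solve}{\mathrm{Solve}}

\title{The Price of Anytime Bandit Learning of Markov Perfect Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study episodic bandit learning in general-sum Markov games with continuous
actions and strongly monotone one-step games, where decentralized learning is
known to converge to the unique Markov perfect equilibrium. An episode is an
$\eps$-mistake if the policies played in it are not an $\eps$-equilibrium. We
determine how bounds of the form $K\eps^{-p}$, for fixed $p>6$, depend on the
horizon $T$ when all model constants are polynomial in $T$. For an accuracy
fixed in advance, $K$ is polynomial. For all accuracies at once, the optimal
constant is $T^{\Theta(\log T)}$ for the number of mistakes and $T^{\Theta(T)}$
for the time of the last one. The lower bounds are unconditional and apply to
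centralized learners. One decentralized algorithm attains both.
\end{abstract}

\section{Introduction}

We consider agents who repeatedly play an unknown finite-horizon Markov game
with continuous actions. When its one-step games are strongly monotone,
H\"ofer and Soner \cite{HS} show that a decentralized payoff-based procedure
converges almost surely to the unique Markov perfect equilibrium (MPE). Their
result for discounted games requires a contraction condition and comes with a
rate. Its episodic counterpart \cite[Theorem~8.1]{HS} needs no contraction and
gives no rate. It implies that, for every $\eps>0$, only finitely many episodes
are \emph{$\eps$-mistakes}, meaning that some agent could gain more than $\eps$
by deviating from the policies played. How many mistakes must there be, and how
late must the last one occur?

We answer both questions. If $\eps$ is known, backward induction stops making
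mistakes after polynomially many episodes. A learner that keeps improving at a
polynomial rate pays much more. In terms of the horizon $T$, it makes
$T^{\Omega(\log T)}$ mistakes, and the constant in any bound on the time of its
last mistake is $T^{\Omega(T)}$. Both orders are attained. The lower bounds
hold for two agents who pool their observations, have unlimited computing
power, and have a dominant action in every one-step game. In particular, they
apply to the algorithm of \cite{HS} with any step sizes.

The criteria we compare come from single-agent reinforcement learning. A bound
on the number of mistakes for all $\eps$ at once is the uniform-PAC criterion
of Dann, Lattimore, and Brunskill \cite{DLB}. A bound on the time of the last
mistake is the uniform last-iterate criterion of Liu \emph{et al.}~\cite{LLWY}.
These papers, which are the closest to ours, show that both can be met with
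polynomial constants in tabular Markov decision processes. The second also
exhibits a particular bandit algorithm that is nearly optimal for the first
criterion but not for the second. In our setting the separation is
superpolynomial and concerns all algorithms. We know of no earlier result of
this kind.

Polynomial last-iterate rates under bandit feedback are known for static
strongly monotone games \cite{BLM,BLZZ} and, with mixed policies, for zero-sum
Markov games \cite{CLWZ,Zhang}. Fiegel \emph{et al.}~\cite{FMKVP} show that in
matrix games, last-iterate convergence forces a worse exponent on uncoupled
learners. For general-sum Markov games, known hardness results concern
stationary equilibria \cite{DGZ} or no-regret learning \cite{FGK}. The
topological obstructions of \cite{MPPS,SFJP} rely on a continuum of equilibria.
Here the equilibrium is unique, and it is easy to learn to any prescribed
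accuracy.

The difficulty is that a small correction to late continuation values can move
early equilibrium actions a long way. The agents then arrive at actions they
have never tried and must learn the early periods again. To play well while
they do so, they first need a coarser solution, whose construction meets the
same problem. This recursion has depth of order $\log T$ and polynomial
branching. Our algorithm follows it, and our main lower bound shows that it
cannot be avoided.

Several tools are borrowed. We use the one-point estimator of Spall
\cite{Spall} in the form given in \cite{HS}, and learn one period at a time as
in \cite{DGZ}. The recursion and its binomial count resemble the checkpointing
scheme of Griewank \cite{Griewank}. Chaotic equilibrium policies go back to
Dana and Montrucchio \cite{DM}, and hiding information in a Lipschitz map to
Hirsch, Papadimitriou, and Vavasis \cite{HPV}. We also use shadowing for
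expanding maps \cite{KH} and a covering by shifted grids as in \cite{Chan}.

\subsection{Markov game and mistakes}
\label{ss:problem}

We use the episodic model of \cite{HS}, with the time step absorbed into the
rewards and the constants. Agent $i\in[N]$ has a compact convex action set
$\cU^i\subset\R^{d_i}$, and $\cU:=\prod_i\cU^i$. The state space $\cX$ is
finite, and every episode starts from the same initial law. In period
$t=0,\ldots,T-1$, the joint action $a$ at state $x$ produces a successor with
law $\P_t(\cdot\mid x,a)$ and rewards $\fR^i_{t+1}$ with conditional means
$r^i_t(x,a)$. The terminal rewards have conditional means $g^i(X_T)$. A
\emph{feedback profile} is a family $\alpha$ of maps $\alpha_t:\cX\to\cU$. Set
\begin{align*}
J^i_t(x;\alpha)&:=\E^\alpha_{t,x}\Big[\sum_{s=t}^{T-1}
r^i_s(X_s,\alpha_s(X_s))+g^i(X_T)\Big],\\
\Gap(\alpha)&:=\max_{i,t,x}\ \sup_{\pi^i}\
\big[J^i_t(x;(\pi^i,\alpha^{-i}))-J^i_t(x;\alpha)\big].
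\end{align*}
Thus $\alpha$ is an MPE exactly when its gap vanishes.

Before each episode $n\ge0$, a \emph{learning rule} selects the feedback profile
$A^n$ to be played, as a measurable function of a random seed and of all states
and rewards observed so far. The procedure of \cite{HS} is such a rule, since
its perturbations can be drawn at the start of the episode. We study
$$
\sN_\eps:=\#\{n\ge0:\Gap(A^n)>\eps\},\qquad
\tau_\eps:=\inf\{n\ge0:\Gap(A^k)\le\eps\text{ for all }k\ge n\}.
$$
Clearly $\sN_\eps\le\tau_\eps$.

\subsection{Algorithm}
\label{ss:algo}

Agent $i$ stores policy tables $\widehat\alpha^i_t(x)$, $t<T$, and value tables
$\widehat V^i_t(x)$, $t\le T$, all initially zero. The number $\Lambda$ bounds
the model constants. The radii $\rho_\ell$, perturbation sizes $\delta_\ell$,
and depth $\ell_\star$ are specified in Subsection~\ref{ss:parameters}.

\paragraph{Step 1. Train one period.}
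The routine $\Train(t,\rho,\delta)$ lasts $\lceil\delta^{-6}\rceil$ episodes. In
periods other than $t$, the agents follow their stored policies. If $t<T$,
agent $i$ makes a working copy $y^i$ of $\widehat\alpha^i_t$ and plays
$$
A^i_t(x):=(1-\Lambda\delta)\,y^i(x)+\delta\Delta^i,
$$
where $\Delta^i$ is a fresh private uniform unit vector. After each episode, it
sets
$$
\widetilde V^i:=\fR^i_{t+1}+\widehat V^i_{t+1}(X_{t+1}),\qquad
\widehat D^i:=\frac{d_i}{\delta}\widetilde V^i\Delta^i,\qquad
y^i(X_t)\leftarrow\Proj_{\cC^i(X_t)}\big(y^i(X_t)+\delta^4\widehat D^i\big),
$$
where $\cC^i(x):=\{u\in\cU^i:\|u-\widehat\alpha^i_t(x)\|\le\rho\}$. If $t=T$,
then $\widetilde V^i$ is the realized terminal reward. The stored tables change
only when the routine ends. For each state $x$ seen in period $t$, the entry
$\widehat V^i_t(x)$ becomes the average of the samples $\widetilde V^i$ taken
there, and, if $t<T$, the entry $\widehat\alpha^i_t(x)$ becomes the average of
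the actions played there.

\paragraph{Step 2. Solve coarsely before training.}
The routine $\Solve(t,\ell)$ does the following for $s=t,t-1,\ldots,0$:
$$
\text{if }1\le\ell\le\ell_\star,\text{ run }\Solve(s,\ell-1);\qquad
\text{then, in all cases, run }\Train(s,\rho_\ell,\delta_\ell).
$$
We say that this call of $\Train$, and its episodes, have \emph{level} $\ell$.

\paragraph{Step 3. Increase the accuracy.}
Run $\Solve(T,\ell_\star)$, then $\Solve(T,\ell_\star+1)$, and so on.

\medskip
\noindent\emph{Information structure:}
The schedule is deterministic. Each agent uses only the public state and its own
perturbations and rewards, so the algorithm is decentralized in the sense of
\cite{HS}.

\begin{Thm*}[Main result, informal]
Fix $p>6$, and consider the games whose constants are bounded by a fixed,
sufficiently large power of $T$. The best constant $K$ that can be guaranteed
with probability $9/10$ is as follows:
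$$
\begin{array}{l|l}
\text{guarantee} & K\\ \hline
\tau_\eps\le K\eps^{-p}\ \text{for one $\eps$ given in advance} & T^{O(1)}\\
\sN_\eps\le K\eps^{-p}\ \text{for all }\eps\in(0,1] & T^{\Theta(\log T)}\\
\tau_\eps\le K\eps^{-p}\ \text{for all }\eps\in(0,1] & T^{\Theta(T)}
\end{array}
$$
\end{Thm*}

\paragraph{Organization of the remaining paper.}
The precise statements are in Section~\ref{sec:results}.
Section~\ref{sec:example} introduces the two-agent game behind the lower bounds,
and Section~\ref{sec:lemmas} contains four lemmas. We prove the upper bounds in
Section~\ref{sec:upper}, construct the hard games in Section~\ref{sec:hard}, and
prove the lower bounds in Section~\ref{sec:lower}.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest
absolute entry of a real vector or table, and
$\|\alpha_t\|_{\infty,2}:=\max_x\|\alpha_t(x)\|$. For a complex vector $u$, the
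largest modulus of an entry is $|u|$, and scalar functions act entrywise. The
unit circle is $\bS\subset\bC$. Logarithms are to base two.

\section{Assumptions and results}
\label{sec:results}

\subsection{Assumptions on the game}

The following are the episodic assumptions of \cite[Section~8]{HS}, with
exploration required under every profile.

\begin{Asm}[Rewards and transitions]
\label{asm:regular}
Expected and realized rewards are bounded in absolute value by $C_r$ in each
period, and by $C_g$ at the terminal time. Each $r^i_t(x,\cdot)$ is continuously
differentiable and $L_r$-Lipschitz. The map $F_t:=(\nabla_{a^i}r^i_t)_{i=1}^N$ is
$L_F$-Lipschitz in $a$, and
$$
\langle F_t(x,a)-F_t(x,b),a-b\rangle\le-\mu\|a-b\|^2 .
$$
The kernels are twice continuously differentiable in $a$. Their derivatives in
the actions of agents $i,j$ satisfy $\|D_i\P_t[v]\|_1\le c_1\|v\|$ and
$\|D^2_{ji}\P_t[w,v]\|_1\le c_2\|w\|\|v\|$.
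\end{Asm}

\begin{Asm}[Monotonicity and exploration]
\label{asm:monotone}
With $M_T:=C_g+TC_r$, we have $\mu_T:=\mu-NM_Tc_2>0$. Under every feedback
profile, $\P(X_t=x)\ge\zeta>0$ for all $t\le T$ and $x\in\cX$.
\end{Asm}

For $\Lambda\ge T\ge2$, let $\fG(T,\Lambda)$ be the class of games with horizon
$T$ that satisfy these assumptions with
$$
\textstyle\sum_id_i,\ |\cX|,\ C_r,\ C_g,\ L_r,\ L_F,\ c_1,\ c_2,\ 1/\mu_T,\
1/\zeta\ \le\ \Lambda,
$$
and in which each $\cU^i$ lies between the centered balls of radii $1/\Lambda$
and $\Lambda$. By convexity, the actions in Step~1 are feasible when
$\delta\le1/\Lambda$.

\subsection{Assumptions on the algorithm}
\label{ss:parameters}

Fix $p>6$, and put $\theta:=(p/6)^{1/4}>1$ and $\Lambda_1:=\Lambda^{10}$. For a
large constant $c_\star=c_\star(p)$, define
$$
\sigma_0:=\Lambda^{-c_\star\log T},\qquad
\sigma_{\ell+1}:=\sigma_\ell^{\,\theta},\qquad
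\gamma_\ell:=\sigma_{\ell+1}/\sigma_\ell .
$$
The algorithm uses
\begin{equation}
\rho_0:=\infty,\qquad \rho_\ell:=\sigma_{\ell+1}\ \ (\ell\ge1),\qquad
\delta_\ell:=\sigma_{\ell+4},\qquad
\ell_\star:=\min\{\ell\ge0:\gamma_\ell\le\Lambda_1^{-(T+2)}\}.
\label{eq:parameters}
\end{equation}

\subsection{Main results}

\begin{Thm}[Upper bounds]
\label{thm:upper}
Let $p>6$. There is $C=C(p)$ such that the following hold in every game of
$\fG(T,\Lambda)$.
\begin{itemize}
\item[(a)] For each $\eps\in(0,1]$, a decentralized rule depending on $\eps$
achieves $\tau_\eps\le\Lambda^C\eps^{-6}$ with probability at least $9/10$.
\item[(b)] With probability at least $9/10$, the algorithm of
Subsection~\ref{ss:algo} with parameters \eqref{eq:parameters} satisfies
$$
\sN_\eps\le\Lambda^{C\log T}\eps^{-p}\qquad\text{and}\qquad
\tau_\eps\le\Lambda^{CT}\eps^{-p}\qquad\text{for all }\eps\in(0,1].
$$
\end{itemize}
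\end{Thm}

We have not optimized the exponent of $\eps$. The next two theorems show that
no choice of it improves the dependence on the horizon. In both, $p\ge1$ is
arbitrary, $T\ge T_0(p)$, and $\Lambda\ge T^{20}$.

\begin{Thm}[Number of mistakes]
\label{thm:count}
Suppose that a learning rule satisfies
$$
\P\big(\sN_\eps\le K\eps^{-p}\text{ for all }\eps\in(0,1]\big)\ge1/2
$$
in every two-agent game of $\fG(T,\Lambda)$. Then
$K\ge T^{\log T/(20\log(8p))}$.
\end{Thm}

\begin{Thm}[Last mistake]
\label{thm:last}
If the same hypothesis holds with $\tau_\eps$ in place of $\sN_\eps$, then
$K\ge T^{T/(50p)}$.
\end{Thm}

\begin{Rmk}
The gain from a deviation measured at the initial law lies between
$\zeta\,\Gap$ and $\Gap$, so the same orders hold for ordinary Nash gaps. The
results concern the profile actually played, including its exploration, and not
the gap averaged over the rule's randomization. The hard games have
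polynomially many states and action coordinates. Dimension alone is not the
obstacle, since with one agent all three constants are polynomial; see
Remark~\ref{rmk:single}.
\end{Rmk}

\section{Illustrative example}
\label{sec:example}

In the following \emph{relay game}, two agents pass a vector backward through
time. Its data are smooth maps $f_1,\ldots,f_T$ of $[-1,1]^D$ into itself, with
Lipschitz constant $\Lambda_f$ for $\|\cdot\|_\infty$.

\paragraph{State and actions.}
Let $\cU^1=\cU^2=[-1,1]^D$ and $\cX=\{\pm e_1,\ldots,\pm e_D\}\subset\R^D$. The
\emph{sender} in period $t$ is agent $1$ if $t$ is even and agent $2$ if $t$ is
odd. The other agent is the \emph{receiver}.

\paragraph{Transitions.}
The initial state is uniform, and
$$
\P_t(y\mid x,a):=\frac1{2D}\Big(1+\frac14\langle y,a^1+a^2\rangle\Big).
$$

\paragraph{Rewards.}
Terminal rewards vanish, and
$$
r^i_t(x,a):=-\frac{\|a^i\|^2}{8D}
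+\one_{\{i\text{ is the receiver}\}}\langle x,f_{T-t}(a^{-i})\rangle .
$$
In the receiver's realized reward, the inner product is replaced by a
conditionally independent variable, equal to $\pm2$ with probabilities
\begin{equation}
\tfrac12\big(1\pm\tfrac12\langle x,f_{T-t}(a^{-i})\rangle\big).
\label{eq:sign}
\end{equation}
Assumptions~\ref{asm:regular} and~\ref{asm:monotone} hold with
\begin{equation}
C_r=3,\quad C_g=c_2=0,\quad c_1=1,\quad L_r=\Lambda_f+1,\quad
\mu_T=L_F=\zeta=\frac1{4D}.
\label{eq:relay-constants}
\end{equation}

Given a feedback profile and one state for each period, the \emph{message}
$u_k$, $0\le k<T$, is the sender's action in period $T-1-k$ at the given state.
Note that an episode produces exactly one noisy observation of $f_k$, namely of
one coordinate of $f_k(u_{k-1})$.

\begin{Prop}[Approximate equilibria of the relay game]
\label{prop:relay}
For every feedback profile $\alpha$ and every choice of states,
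$$
\|u_0\|_\infty,\ \ \|u_k-f_k(u_{k-1})\|_\infty\ \le\
(2\Lambda_f+3)\sqrt{8D\,\Gap(\alpha)},\qquad 1\le k<T.
$$
\end{Prop}

\begin{proof}
Put $\sigma:=\sqrt{8D\,\Gap(\alpha)}$, and let $v^i_t\in\R^D$ have coordinates
$\frac12[J^i_t(e_l;\alpha)-J^i_t(-e_l;\alpha)]$. Suppose that $a$ is played at
$(t,x)$ and $\alpha$ afterwards. The payoff of agent $i$ is the sum of a number
independent of $(x,a)$, the receiver's term if there is one, and
$$
\psi^i_t(a):=\frac1{4D}\Big(\langle v^i_{t+1},a^1+a^2\rangle
-\frac12\|a^i\|^2\Big).
$$
Only $\psi^i_t$ depends on $a^i$. It is maximized at the projection
$\Proj(v^i_{t+1})$ onto the cube, and any other action loses at least
$\|a^i-\Proj(v^i_{t+1})\|^2/(8D)$. Hence
\begin{equation}
\|\alpha^i_t(x)-\Proj(v^i_{t+1})\|_\infty\le\sigma\qquad\text{for all }i,t,x.
\label{eq:near-best}
\end{equation}
Since $v^i_T=0$, this bounds $u_0$.

Write $f=f_{T-t}$ if $i$ is the receiver in period $t$, and $f=0$ otherwise. The
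$l$-th coordinate of $v^i_t$ is
\begin{equation}
\tfrac12\big[f(\alpha^{-i}_t(e_l))+f(\alpha^{-i}_t(-e_l))\big]_l
+\tfrac12\big[\psi^i_t(\alpha_t(e_l))-\psi^i_t(\alpha_t(-e_l))\big].
\label{eq:odd-part}
\end{equation}
The function $\psi^i_t$ is Lipschitz for $\|\cdot\|_\infty$ with constant
$(2\|v^i_{t+1}\|_\infty+1)/4$. Therefore
$\|v^i_t\|_\infty\le1+(2\|v^i_{t+1}\|_\infty+1)/4$, and $\|v^i_t\|_\infty\le3$ by
backward induction. By \eqref{eq:near-best}, the actions at any two states
differ by at most $2\sigma$. Thus \eqref{eq:odd-part} gives
$$
\|v^i_t-f(\alpha^{-i}_t(x))\|_\infty\le2\Lambda_f\sigma+2\sigma
\qquad\text{for every }x .
$$
As $f$ takes values in the cube, the same bound holds with $\Proj(v^i_t)$ in
place of $v^i_t$. The receiver in period $t=T-k$ is the sender in period $t-1$,
so \eqref{eq:near-best} at $t-1$ completes the proof.
\end{proof}

For example, identify $\R^2$ with $\bC$, and fix a smooth map $\phi$ of $\bC$
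into the unit disc, with Lipschitz constant $O(T)$, such that
\begin{equation}
\phi(v)=(v/|v|)^T\qquad\text{for }|v|\ge1/2.
\label{eq:phi}
\end{equation}
If $f_1$ is a constant $z\in\bS$ and the other maps equal $\phi$, the
equilibrium messages are $0,z,z^T,z^{T^2},\ldots$. Any good estimate of $z$
yields an approximate equilibrium, but a tiny revision of the estimate changes
the early actions completely. In Section~\ref{sec:hard}, we make such revisions
costly by attaching unknown rewards to the new actions.

\section{Preliminaries}
\label{sec:lemmas}

In the first three lemmas the game belongs to $\fG(T,\Lambda)$. For
$W:\cX\to\R^N$, let
$$
Q^i_t[W](x,a):=r^i_t(x,a)+\sum_yW^i(y)\,\P_t(y\mid x,a),\qquad
\Phi_t[W]:=(\nabla_{a^i}Q^i_t[W])_{i=1}^N .
$$
The first lemma is the undiscounted form of estimates in
\cite[Lemma~4.1 and Section~5]{HS}.

\begin{Lem}[One-step games]
\label{lem:one-step}
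Let $\|W\|_\infty\le M_T$. Then $Q^i_t[W](x,\cdot)$ and $\Phi_t[W](x,\cdot)$ are
$\Lambda_1$-Lipschitz. The game with payoffs $Q^i_t[W](x,\cdot)$ has a unique
Nash equilibrium $b=S_t(W)(x)$, and
\begin{equation}
\langle\Phi_t[W](x,a),a-b\rangle\le-\mu_T\|a-b\|^2,\qquad a\in\cU.
\label{eq:coercive}
\end{equation}
On this set of tables, $S_t$ and $\cT_tW:=Q_t[W](\cdot,S_t(W)(\cdot))$ are
$\Lambda_1$-Lipschitz in $W$.
\end{Lem}

The unique MPE is therefore given by $V^\star_T=g$,
$\alpha^\star_t=S_t(V^\star_{t+1})$, and $V^\star_t=\cT_tV^\star_{t+1}$. Both
$V^\star_t$ and the stored tables $\widehat V_t$ are bounded by
$C_g+(T-t)C_r\le M_T$. Define the \emph{residuals}
$\sR_T:=\|\widehat V_T-g\|_\infty$ and
$$
\sR_t:=\max\big\{\|\widehat\alpha_t-S_t(\widehat V_{t+1})\|_{\infty,2},\
\|\widehat V_t-\cT_t\widehat V_{t+1}\|_\infty\big\},\qquad t<T.
$$

\begin{Lem}[Residuals]
\label{lem:residual}
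(a) If all residuals are at most $\rho$ and
$\max_t\|\alpha_t-\widehat\alpha_t\|_{\infty,2}\le\rho$, then
$\Gap(\alpha)\le\Lambda_1^2\rho$.

(b) If $t<T$ and $\sR_s\le\sigma$ for all $s>t$, then
$\|S_t(\widehat V_{t+1})-\alpha^\star_t\|_{\infty,2}\le\Lambda_1^{T+1}\sigma$.
\end{Lem}

Both lemmas are proved in Appendix~\ref{app:estimates}. We say that a call of
$\Train(t,\rho,\delta)$ is \emph{admissible} if $t=T$ or if
$\|\widehat\alpha_t-S_t(\widehat V_{t+1})\|_{\infty,2}\le\rho$ at its start.

\begin{Lem}[Training]
\label{lem:train}
There is an absolute constant $C_0$ such that, after an admissible call of
$\Train(t,\rho,\delta)$ with $\delta\le1/\Lambda$, we have
$\E[\sR_t^2]\le\Lambda^{C_0}\delta^2$, conditionally on the history before the
call.
\end{Lem}

The proof is in Appendix~\ref{app:train}. Finally, we record two classical
properties of the map \eqref{eq:phi}.

\begin{Lem}[Shadowing and expansion]
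\label{lem:circle}
(a) Let $\omega\le1/2$. Suppose that $v_0$ is within $\omega$ of $\bS$ and that
$|v_{l+1}-\phi(v_l)|\le\omega$ for $0\le l<k$. Then some $z\in\bS$ satisfies
$|v_l-z^{T^l}|\le3\omega$ for $0\le l\le k$.

(b) If $y,z\in\bS$ and $|y^{T^l}-z^{T^l}|\le1/T$ for $0\le l<k$, then
$|y^{T^l}-z^{T^l}|\le2T^{l-k}$ for $0\le l<k$.
\end{Lem}

\begin{proof}
(a) By induction, every $v_l$ is within $\omega$ of $\bS$. Choose real arguments
$\vartheta_l$ of $v_l$ successively, so that
$|\vartheta_{l+1}-T\vartheta_l|\le\arcsin\omega\le2\omega$. Then
$\vartheta:=T^{-k}\vartheta_k$ satisfies
$|T^l\vartheta-\vartheta_l|\le2\omega\sum_{j\ge1}T^{-j}\le2\omega$. Take
$z=e^{\mathrm i\vartheta}$.

(b) The arc distance $h_l$ between $y^{T^l}$ and $z^{T^l}$ is at most $\pi/(2T)$
for $l<k$. Hence $h_{l+1}=Th_l$, and $h_l=T^{l-k+1}h_{k-1}\le2T^{l-k}$.
\end{proof}

\section{Proof of the upper bounds}
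\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Training period $t$ changes only $\sR_t$ and $\sR_{t-1}$. For part (a), run
$\Train(t,\infty,\delta)$ for $t=T,\ldots,0$ with $\delta=\eps\Lambda^{-c}$, and
then play $\widehat\alpha$ forever. If $c$ is a large absolute constant,
Lemma~\ref{lem:train} and Markov's inequality show that, with probability at
least $9/10$, all final residuals are at most $\eps/\Lambda_1^2$. Then
$\tau_\eps\le(T+1)\lceil\delta^{-6}\rceil$ by Lemma~\ref{lem:residual}(a). We
turn to part (b).

\paragraph{Step 1: No call fails.}
We have $\gamma_\ell=\gamma_0^{\theta^\ell}$ and
$\gamma_0=\Lambda^{-c_\star(\theta-1)\log T}$. Take $c_\star$ so large that
$\gamma_0\le\Lambda_1^{-3}$ and $\gamma_0^{\theta-1}\le1/2$. Then
$\ell_\star\le\lceil\log(T+2)/\log\theta\rceil$. Consequently, the number of
calls of any one level is at most
$$
G:=(T+1)^{\ell_\star+1}\le\Lambda^{C_1\log T},
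$$
where $C_1$ depends on $p$ but not on $c_\star$. Say that a call of level $\ell$
for period $t$ \emph{fails} if it is admissible and ends with
$\sR_t>\sigma_{\ell+3}$. By Lemma~\ref{lem:train}, the probability that some
call fails is at most
$$
G\Lambda^{C_0}\sum_{\ell\ge0}\gamma_{\ell+3}^2
\le G\Lambda^{C_0}\sum_{\ell\ge0}\gamma_0^{1+\ell(\theta-1)}
\le2G\Lambda^{C_0}\gamma_0 .
$$
This is at most $1/10$ for large $c_\star$. From now on, assume that no call
fails.

\paragraph{Step 2: Levels up to $\ell_\star$.}
Let $\ell\le\ell_\star$, and suppose that $\Solve(t,\ell)$ starts with
$\sR_s\le\sigma_{\ell+3}$ for all $s>t$. We claim that it ends with all residuals
at most $\sigma_{\ell+3}$, and that every call of level $k\ge1$ inside it starts
with all residuals at most $\sigma_{k+2}$.

For $\ell=0$, every call is admissible and the claim is clear. Let $\ell\ge1$,
and suppose that the loop reaches period $s$ with all later residuals at most
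$\sigma_{\ell+3}$. The call of $\Solve(s,\ell-1)$ leaves these unchanged. By
induction on $\ell$, it ends with all residuals at most
$\sigma_{\ell+2}\le\rho_\ell$. The next call of $\Train$ is thus admissible and
gives $\sR_s\le\sigma_{\ell+3}$. This proves the claim, which applies to
$\Solve(T,\ell_\star)$.

\paragraph{Step 3: Higher levels.}
Let $\ell>\ell_\star$, and suppose that $\Solve(T,\ell)$ starts from policies
$\overline\alpha$ with all residuals at most $\sigma:=\sigma_{\ell+2}$. By
Lemma~\ref{lem:residual}(b),
$\|\overline\alpha_t-\alpha^\star_t\|_{\infty,2}\le2\Lambda_1^{T+1}\sigma$. If
the loop reaches $t<T$ with all later residuals at most $\sigma_{\ell+3}$, the
same lemma gives
$$
\|S_t(\widehat V_{t+1})-\overline\alpha_t\|_{\infty,2}
\le3\Lambda_1^{T+1}\sigma .
$$
By the choice of $\ell_\star$, we have $4\Lambda_1^{T+1}\sigma\le\rho_\ell$.
Hence the call is admissible, and the new $\widehat\alpha_t$ is within
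$\rho_\ell$ of $\overline\alpha_t$. It follows that $\Solve(T,\ell)$ ends with
all residuals at most $\sigma_{\ell+3}$. By induction, this argument applies to
every $\ell>\ell_\star$.

\paragraph{Step 4: Conclusion.}
Consider an episode of level $\ell\ge1$. By Steps~2 and~3, its profile is within
$$
\sqrt N\big(\rho_\ell+(\Lambda^2+1)\delta_\ell\big)\le\Lambda_1\sigma_{\ell+1}
$$
of tables whose residuals are at most $\sigma_{\ell+2}$. By
Lemma~\ref{lem:residual}(a), its gap is at most
$\Lambda_1^3\sigma_{\ell+1}\le\sigma_\ell$. An $\eps$-mistake therefore has
level $0$ or a level $\ell$ with $\sigma_\ell>\eps$.

A call of level $\ell$ lasts at most
$2\sigma_{\ell+4}^{-6}=2\sigma_\ell^{-p}$ episodes. Thus at most
$4G\sigma_\ell^{-p}$ episodes have level at most $\ell$. For
$\ell\ge\ell_\star$, they precede all others. Hence
$$
\sN_\eps\le4G\max\{\sigma_0^{-p},\eps^{-p}\},\qquad
\tau_\eps\le4G\max\{\sigma_{\ell_\star}^{-p},\eps^{-p}\}.
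$$
Finally, the minimality of $\ell_\star$ gives
$\sigma_{\ell_\star}^{\theta-1}=\gamma_{\ell_\star}
\ge\min\{\gamma_0,\Lambda_1^{-\theta(T+2)}\}$, and both bounds follow.
\end{proof}

\begin{Rmk}
\label{rmk:single}
If $N=1$, then $\cT_t$ is non-expansive, and $T\Lambda_1$ can replace
$\Lambda_1^{T+1}$ in Lemma~\ref{lem:residual}(b). The proof then works with
$\ell_\star=0$ and $\sigma_0=\Lambda^{-c_\star}$, and gives
$\tau_\eps\le\Lambda^C\eps^{-p}$ for all $\eps\in(0,1]$ at once.
\end{Rmk}

\section{The hard games}
\label{sec:hard}

From now on, $T$ is large. Fix integers $B\ge2$ and $L\ge40$ with $BL<T$, and
set
$$
s_0:=T^{-3},\qquad \kappa:=2T^{-L},\qquad n_\star:=\lceil T^{L/2}\rceil .
$$
We construct a random relay game with $B$ blocks of $L$ periods. Each block
appends to the message a random function of everything it contains so far. The
map $\phi$ then magnifies all appended values, and the successive images are
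kept.

\paragraph{Messages.}
A message $u$ has one \emph{register} $u[c,l]\in\bC^{T^2}$ for each pair of
integers $c,l\ge0$ with $cL+l<BL$. Its real dimension is $D\le2T^4$.

\paragraph{Random functions.}
Take the grid of cubes of side $s_0/2$ in $\R^D$, and shift it by
$\frac{js_0}{2(D+1)}(1,\ldots,1)$ for $j=0,\ldots,D$. The \emph{core} of a cube
consists of its points at distance at least $s_0/(4(D+1))$ from its boundary.
Each coordinate of a point is closer than this to a wall for at most one of the
$D+1$ grids. Hence every point lies in the core of some cube.

For each cube $E$, let $\chi_E:\R^D\to[0,1]$ be supported in its interior and
equal to one on its core. We take a product of $D$ smooth cutoffs with
derivatives $O(D/s_0)$. For $0\le b<B$ and each of the finitely many cubes
meeting $[-1,1]^D$, draw $\xi_{b,E}$ independently and uniformly from
$[0,2\pi]^{T^2}$. Define
$$
H_b(u):=\exp\Big(\mathrm i\sum_E\chi_E(u)\,\xi_{b,E}\Big)\in\bS^{T^2}.
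$$
Within one grid the supports are disjoint, so $H_b$ has Lipschitz constant
$O(D^3/s_0)=O(T^{15})$.

\paragraph{The maps.}
The map $f_k$ rewrites the registers with $cL+l=k-1$ by
$$
f_k(u)[c,l]:=
\begin{cases}
H_c(u),&l=0,\\
\phi(u[c,l-1]),&l\ge1,
\end{cases}
$$
and leaves all other registers unchanged. All $f_k$ and $H_b$ are
$T^{16}$-Lipschitz for both $|\cdot|$ and $\|\cdot\|_\infty$. By
\eqref{eq:relay-constants}, every realization of the game belongs to
$\fG(T,T^{20})$.

\paragraph{Ideal messages.}
Let $\cZ$ be the set of $z=(z_0,\ldots,z_{B-1})$ with $z_c\in\bS^{T^2}$. For
$0\le b\le B$, define
$$
\Gamma_b(z)[c,l]:=z_c^{T^l}\,\one_{\{cL+l<bL\}},\qquad
\fd_b(y,z):=|\Gamma_b(y)-\Gamma_b(z)| .
$$
The pseudometrics $\fd_b$ increase with $b$. For $b<B$, we apply
Lemma~\ref{lem:circle}(b) to the entries of $y_c,z_c$, for $c\le b$, with
$k=(b+1-c)L$. This gives
\begin{equation}
\fd_{b+1}(y,z)\le1/T\qquad\Longrightarrow\qquad
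\fd_b(y,z)\le\kappa\quad\text{and}\quad|y_b-z_b|\le\kappa .
\label{eq:magnify}
\end{equation}

Fix any learning rule and let it play the random game. Let $w^n_b$ be the
message $u_{bL}$ of episode $n$, taken at the realized states. For $b<B$, this
is the only point at which episode $n$ samples $H_b$. For $s\le s_0$, call
episode $n$ \emph{$s$-accurate} if $T^{40}\sqrt{\Gap(A^n)}\le s$. An
$s_0$-accurate episode is \emph{good}. Any other episode is \emph{bad}, that is,
a $T^{-86}$-mistake.

\begin{Lem}[Good episodes]
\label{lem:witness}
For every good episode $n$ there is $z^n\in\cZ$ such that, whenever $n$ is
$s$-accurate,
\begin{equation}
|w^n_b-\Gamma_b(z^n)|\le s\quad(0\le b\le B),\qquad
|z^n_b-H_b(\Gamma_b(z^n))|\le s\quad(0\le b<B).
\label{eq:witness}
\end{equation}
\end{Lem}

\begin{proof}
By Proposition~\ref{prop:relay}, $|u_0|$ and all $|u_k-f_k(u_{k-1})|$ are at most
$\omega:=T^{19}\sqrt{\Gap(A^n)}\le1/2$. Let $v_{c,l}:=u_{cL+l+1}[c,l]$ be the
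content of a register just after it is written. Then
$$
|v_{c,0}-H_c(w^n_c)|\le\omega,\qquad |v_{c,l+1}-\phi(v_{c,l})|\le\omega .
$$
Lemma~\ref{lem:circle}(a) provides $z\in\cZ$ with
$|v_{c,l}-z_c^{T^l}|\le3\omega$ for all registers. In every step in which it is
not written, a register changes by at most $\omega$. Hence
$|w^n_b-\Gamma_b(z)|\le(T+3)\omega$, and
$$
|z_b-H_b(\Gamma_b(z))|\le4\omega+T^{16}(T+3)\omega .
$$
Both bounds are at most $T^{40}\sqrt{\Gap(A^n)}$. Take $z^n=z$.
\end{proof}

The next lemma is the only probabilistic step of the lower bounds. It says that
a rule cannot come near a correct message of one block until it has sampled the
preceding block many times near the corresponding point.

\begin{Lem}[No lucky guesses]
\label{lem:guess}
With probability at least $3/4$, the following holds for all $n<n_\star$,
$b<B$, $z\in\cZ$, and $s\ge T^{-L/2}$. If
\begin{equation}
|z_b-H_b(\Gamma_b(z))|\le s\qquad\text{and}\qquad
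|w^n_{b+1}-\Gamma_{b+1}(z)|\le\frac1{2T},
\label{eq:guess}
\end{equation}
then at least $\lfloor1/(40s)\rfloor$ episodes $n'<n$ satisfy
$|w^{n'}_b-\Gamma_b(z)|\le2s_0$.
\end{Lem}

\begin{proof}
Fix $n$ and $b$. Let $\cH$ be generated by the seed, the observations before
episode $n$, and the states of episode $n$. Choose an $\cH$-measurable
$y\in\cZ$ that minimizes $|w^n_{b+1}-\Gamma_{b+1}(y)|$. Let $k$ be the number of
$n'<n$ with $|w^{n'}_b-\Gamma_b(y)|\le s_0$. We claim that
\begin{equation}
\P\Big(|y_b-H_b(\Gamma_b(y))|\le\frac1{20(k+1)}\Big)\le2^{-T^2}.
\label{eq:one-guess}
\end{equation}

Condition on $\cH$, and let $E$ be the first cube, in a fixed order, whose core
contains $\Gamma_b(y)$. Condition also on all the vectors $\xi$ other than
$\xi_{b,E}$. Given the seed, the likelihood of the observations is a product of
transition probabilities, which do not involve $\xi$, and of factors
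\eqref{eq:sign}. A factor involves $\xi_{b,E}$ only if it samples $H_b$ at a
point of $E$. Since $E$ has diameter at most $s_0$ for $|\cdot|$, there are at
most $k$ such factors. Each of them depends on a single coordinate $\vartheta$
of $\xi_{b,E}$, and has the form
$$
\tfrac12\big(1+\tfrac12\cos(\chi\vartheta+\vartheta_0)\big),\qquad\chi\in[0,1].
$$
Its logarithmic derivative is at most one in absolute value. By Bayes' formula,
the coordinates of $\xi_{b,E}$ are conditionally independent, with densities on
$[0,2\pi]$ whose logarithmic derivatives are bounded by $k$. Such a density
stays within a factor $e$ of its maximum on an interval of length $1/(k+1)$, so
it is at most $e(k+1)$.

Because $\chi_E(\Gamma_b(y))=1$, each entry of $H_b(\Gamma_b(y))$ is a fixed
rotation of the corresponding entry of $\exp(\mathrm i\xi_{b,E})$. The event in
\eqref{eq:one-guess} thus confines each coordinate of $\xi_{b,E}$ to a set of
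length at most $\pi/(20(k+1))$. Each of these $T^2$ independent events has
probability at most $e\pi/20<1/2$, which proves \eqref{eq:one-guess}.

Since $n_\star B\,2^{-T^2}\le1/4$, with probability at least $3/4$ the event in
\eqref{eq:one-guess} occurs for no pair $(n,b)$. Assume this, and let $z,s$
satisfy \eqref{eq:guess}. By the minimality of $y$, we have
$\fd_{b+1}(y,z)\le1/T$. Then \eqref{eq:magnify} yields
$$
\frac1{20(k+1)}<|y_b-H_b(\Gamma_b(y))|\le s+(1+T^{16})\kappa\le2s .
$$
Hence $k\ge\lfloor1/(40s)\rfloor$. Each of these $k$ episodes satisfies
$|w^{n'}_b-\Gamma_b(z)|\le s_0+\kappa\le2s_0$.
\end{proof}

\section{Proof of the lower bounds}
\label{sec:lower}

The guarantee assumed in either theorem holds with probability at least $1/2$
in every realization of the random game. With positive probability, it therefore
holds together with the conclusion of Lemma~\ref{lem:guess}. We fix such an
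outcome and argue deterministically. Only episodes $n<n_\star$ are used.

We first trace each good episode back to a bad one. Let $n$ be good. By
\eqref{eq:witness} and Lemma~\ref{lem:guess} with $b=B-1$, $z=z^n$, and $s=s_0$,
there is $n'<n$ with
\begin{equation}
|w^{n'}_{B-1}-\Gamma_{B-1}(z^n)|\le2s_0 .
\label{eq:parent}
\end{equation}
Call the first such $n'$ the \emph{parent} of $n$. Following parents from $n$,
we reach a bad episode in fewer than $n_\star$ steps. Call it the \emph{root} of
$n$, and let $\overline n$ be the good episode from which it is reached. If the
parent $n'$ is good, then $\fd_{B-1}(z^n,z^{n'})\le3s_0\le1/T$. Applying
\eqref{eq:magnify} at each such step gives
\begin{equation}
\fd_{B-2}(z^n,z^{\overline n})\le n_\star\kappa,\qquad
|z^n_{B-2}-z^{\overline n}_{B-2}|\le n_\star\kappa .
\label{eq:slow}
\end{equation}
If two good episodes $n,m$ have the same root, then \eqref{eq:parent} gives
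$\fd_{B-1}(z^{\overline n},z^{\overline m})\le4s_0\le1/T$. By \eqref{eq:magnify}
and \eqref{eq:slow},
\begin{equation}
n,m\text{ have the same root}\qquad\Longrightarrow\qquad
\fd_{B-2}(z^n,z^m)\le(2n_\star+1)\kappa\le s_0 .
\label{eq:same-root}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take
$$
B=L=\lfloor\sqrt{T-1}\rfloor,\qquad
j_\star:=\Big\lfloor\frac{\log T}{4\log(8p)}\Big\rfloor .
$$
We assume that $K\le T^{j_\star/4}$ and derive a contradiction. This suffices,
since $j_\star/4\ge\log T/(20\log(8p))$ for large $T$.

\paragraph{Step 1: Scales of accuracy.}
Put $a_j:=T^{(8p)^j\log T}$ for $j\ge0$, and $s_j:=1/a_j$ for $j\ge1$. For large
$T$, we have $K\le a_0$, $T^{40}\le a_0$, and $s_0\ge1/a_0$. The assumed bound on
$\sN_\eps$ shows that, for each $j\ge0$, the number of episodes that are not
$s_j$-accurate is at most
\begin{equation}
K\big(T^{40}/s_j\big)^{2p}\le a_j^{5p}<\Big\lfloor\frac{a_{j+1}}{40}\Big\rfloor
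=\Big\lfloor\frac1{40s_{j+1}}\Big\rfloor .
\label{eq:few}
\end{equation}
Moreover, $a_{j_\star+1}\le T^{8pT^{1/4}\log T}\le T^{L/2}$. Consequently,
$s_j\ge T^{-L/2}$ for $j\le j_\star$, and some episode $n<n_\star$ is
$s_{j_\star}$-accurate.

\paragraph{Step 2: Branching.}
Let $0\le j\le j_\star$ and $0\le b\le B-2$, and let $n$ be $s_j$-accurate. We
claim that there is a set $\cI(n,j,b)$ of at least $\binom{B-2-b}{j}$ good
episodes such that
\begin{equation}
\fd_b(z^m,z^n)\le3js_0\qquad\text{and}\qquad
\fd_{B-2}(z^m,z^{m'})>s_0
\label{eq:tree}
\end{equation}
for every $m$ in the set and every other element $m'$.

We use downward induction on $b$. If $j=0$ or $b=B-2$, the set $\{n\}$ will do.
Otherwise, let $n_1$ be the first episode with
$$
|w^{n_1}_{b+1}-\Gamma_{b+1}(z^n)|\le\frac1{2T}.
$$
By \eqref{eq:witness}, $n_1\le n$. Apply Lemma~\ref{lem:guess} to episode $n_1$
with $z=z^n$ and $s=s_j$. It gives at least $\lfloor1/(40s_j)\rfloor$ episodes
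$n'<n_1$ with $|w^{n'}_b-\Gamma_b(z^n)|\le2s_0$. By \eqref{eq:few}, one of them is
$s_{j-1}$-accurate. For this $n'$, \eqref{eq:witness} and the minimality of $n_1$
imply
\begin{equation}
\fd_b(z^{n'},z^n)\le3s_0,\qquad \fd_{b+1}(z^{n'},z^n)>\frac1{2T}-s_0 .
\label{eq:branch}
\end{equation}
Define
$$
\cI(n,j,b):=\cI(n,j,b+1)\cup\cI(n',j-1,b+1).
$$
The first inequality in \eqref{eq:tree} follows from the induction hypothesis,
$\fd_b\le\fd_{b+1}$, and \eqref{eq:branch}. The second holds within each of the
two sets. If $m$ is in the first set and $m'$ in the second, then
$$
\fd_{B-2}(z^m,z^{m'})\ge\fd_{b+1}(z^m,z^{m'})
>\frac1{2T}-s_0-3js_0-3(j-1)s_0\ge s_0 .
$$
In particular, the two sets are disjoint, and their union has at least
$$
\binom{B-3-b}{j}+\binom{B-3-b}{j-1}=\binom{B-2-b}{j}
$$
elements. This proves the claim.

\paragraph{Step 3: Conclusion.}
Apply the claim with $j=j_\star$ and $b=0$. By \eqref{eq:tree} and
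\eqref{eq:same-root}, the resulting episodes have distinct roots. The number of
bad episodes is therefore at least
$$
\binom{B-2}{j_\star}\ge\Big(\frac{B-2}{j_\star}\Big)^{j_\star}\ge T^{j_\star/3}.
$$
By hypothesis, it is at most $KT^{86p}\le T^{j_\star/4+86p}$. Since $j_\star$
tends to infinity with $T$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Take $B=2$ and $L=\lfloor(T-1)/2\rfloor$, and assume that $K\le T^{L/(20p)}$.
Put $s:=T^{-L/(10p)}$ and $\eps:=(sT^{-40})^2$. For large $T$, we have
$s\le s_0$ and
$$
\tau_\eps\le T^{L/20+L/5+80p}<n_\star .
$$
Thus $n:=\tau_\eps$ is an $s$-accurate episode before $n_\star$. Recall that
$\Gamma_0=0$. By \eqref{eq:witness} and \eqref{eq:slow},
$$
|z^{\overline n}_0-H_0(0)|\le s+n_\star\kappa\le2s .
$$
Let $m$ be the root of $n$. By \eqref{eq:parent},
$|w^m_1-\Gamma_1(z^{\overline n})|\le2s_0\le1/(2T)$. Lemma~\ref{lem:guess},
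applied to episode $m$ with $b=0$, $z=z^{\overline n}$, and accuracy $2s$, shows
that $m\ge\lfloor1/(80s)\rfloor$. As $m$ is a $T^{-86}$-mistake,
$$
\big\lfloor T^{L/(10p)}/80\big\rfloor\le m\le KT^{86p}\le T^{L/(20p)+86p}.
$$
This is false for large $T$. Hence $K>T^{L/(20p)}\ge T^{T/(50p)}$.
\end{proof}

\appendix

\section{Proof of the deterministic estimates}
\label{app:estimates}

\begin{proof}[Proof of Lemma~\ref{lem:one-step}]
We have $N\le\Lambda$ and $M_T\le\Lambda^3$. By Assumption~\ref{asm:regular}, the
continuation term is Lipschitz in $a$ with constant $\sqrt Nc_1M_T$ in
$Q^i_t[W]$, and with constant $Nc_2M_T$ in $\Phi_t[W]$. Hence both maps are
$\Lambda^6$-Lipschitz, and $-\Phi_t[W](x,\cdot)$ is strongly monotone with
constant $\mu_T$. In particular, each payoff is concave in the agent's own
action. The Nash equilibria are thus the solutions $b$ of
$$
\langle\Phi_t[W](x,b),a-b\rangle\le0,\qquad a\in\cU .
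$$
A solution exists by Brouwer's theorem. Adding the monotonicity inequality gives
\eqref{eq:coercive} and uniqueness.

Let $a=S_t(W')(x)$ for a second table $W'$. By \eqref{eq:coercive} and the
variational inequality for $a$,
$$
\mu_T\|a-b\|^2\le\langle\Phi_t[W'](x,a)-\Phi_t[W](x,a),a-b\rangle
\le\sqrt Nc_1\|W-W'\|_\infty\|a-b\| .
$$
So $S_t$ is $\Lambda^3$-Lipschitz, and $\cT_t$ has Lipschitz constant at most
$1+\Lambda^9\le\Lambda_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
(a) The action $\alpha_t(x)$ is within $2\rho$ of the one-step equilibrium
$S_t(\widehat V_{t+1})(x)$. Therefore both
$$
Q^i_t[\widehat V_{t+1}](x,\alpha_t(x))\qquad\text{and}\qquad
\max_{u\in\cU^i}Q^i_t[\widehat V_{t+1}](x,(u,\alpha^{-i}_t(x)))
$$
are within $(2\Lambda_1+1)\rho$ of $\widehat V^i_t(x)$. By backward induction,
$J^i_t(x;\alpha)$ and the value of the best response to $\alpha^{-i}$ are both
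within $(T-t+1)(2\Lambda_1+1)\rho$ of $\widehat V^i_t(x)$. Hence
$\Gap(\alpha)\le2(T+1)(2\Lambda_1+1)\rho\le\Lambda_1^2\rho$.

(b) We have $\|\widehat V_T-V^\star_T\|_\infty\le\sigma$ and
$\|\widehat V_s-V^\star_s\|_\infty\le
\sigma+\Lambda_1\|\widehat V_{s+1}-V^\star_{s+1}\|_\infty$ for $t<s<T$. Thus
$\|\widehat V_{t+1}-V^\star_{t+1}\|_\infty\le\Lambda_1^T\sigma$, and it remains to
apply $S_t$.
\end{proof}

\section{Proof of the training estimate}
\label{app:train}

\begin{proof}[Proof of Lemma~\ref{lem:train}]
We condition on the history before the call, and write $\sK$ for any quantity
bounded by an absolute power of $\Lambda$. Let $t<T$ and fix $x$. Abbreviate
$Q=Q_t[\widehat V_{t+1}](x,\cdot)$, $\Phi=\Phi_t[\widehat V_{t+1}](x,\cdot)$, and
$b=S_t(\widehat V_{t+1})(x)$. Number the episodes of the call by
$n=1,\ldots,m$, where $m=\lceil\delta^{-6}\rceil$. Let $I_n$ indicate that
$X_t=x$ in episode $n$, and let $y_n$ and $A_n$ be the joint working and played
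actions at $x$. Then $\|A_n-y_n\|\le\sK\delta$ and
$\|\widehat D_n\|\le\sK/\delta$.

Condition further on the history up to the arrival at $x$ in period $t$, and
expand $Q^i(A_n)$ to first order in $\delta\Delta^i$, as in
\cite[Lemma~4.2]{HS}. The vector $\Delta^i$ is centered, has covariance
$d_i^{-1}$ times the identity, and is independent of $A^{-i}_n$. So the
conditional mean of $\widehat D^i_n$ is within $d_i\Lambda_1\delta/2$ of that of
$\Phi^i((1-\Lambda\delta)y^i_n,A^{-i}_n)$. It follows that the conditional mean of
$\widehat D_n$ is within $\sK\delta$ of $\Phi(y_n)$.

By admissibility, $b\in\prod_i\cC^i(x)$. Since projections are non-expansive,
\eqref{eq:coercive} and Young's inequality give
$$
\E\|y_{n+1}-b\|^2\le\E\|y_n-b\|^2
-\delta^4\mu_T\,\E\big[I_n\|y_n-b\|^2\big]+\sK\delta^6 .
$$
Summing over $n$ and dividing by $m\delta^4\mu_T$, we obtain
\begin{equation}
\frac1m\sum_{n=1}^m\E\big[I_n\|A_n-b\|^2\big]
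\le\sK\Big(\frac1{m\delta^4}+\delta^2\Big)\le\sK\delta^2 .
\label{eq:average}
\end{equation}

Let $Z:=\sum_nI_n$. Given the earlier episodes, each $I_n$ has mean at least
$\zeta$. Chebyshev's inequality for the centered sum gives
$\P(Z<\zeta m/2)\le1/(\zeta^2m)$. All errors are bounded by $\sK$, so this event
contributes at most $\sK/m$ to their second moments. On its complement,
Jensen's inequality and \eqref{eq:average} bound the contribution to
$\E\|\widehat\alpha_t(x)-b\|^2$ by $\sK\delta^2$. For the values, write
$$
\widehat V^i_t(x)-Q^i(b)
=\frac1Z\sum_nI_n\big(\widetilde V^i_n-Q^i(A_n)\big)
+\frac1Z\sum_nI_n\big(Q^i(A_n)-Q^i(b)\big).
$$
The first sum is a martingale with second moment at most $\sK m$, so on
$\{Z\ge\zeta m/2\}$ the first term contributes at most $\sK/m$. The second
contributes at most $\sK\delta^2$, by the Lipschitz bound on $Q^i$, Jensen's
inequality, and \eqref{eq:average}. For $t=T$, only the martingale term is
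present. Summing over states and agents gives $\E[\sR_t^2]\le\sK\delta^2$.
\end{proof}

\end{document}
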